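# The Time–Sample Tradeoff for Learning in Revealing POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many episodes a *computationally bounded* learner needs in a partially observable Markov decision process (POMDP). Under the $m$-step revealing condition, known algorithms use a number of episodes linear in the number $O$ of observations, but they search over exponentially many models. Information-theoretic lower bounds cannot tell whether this search is necessary.

We determine the exponent of $O$ for time budgets ranging from polynomial to exponential. With the other parameters fixed, time $\exp(\mathcal O(O^\delta\log O))$ allows learning from $\widetilde{\mathcal O}(O^{1+(1-\delta)(m-1)/2})$ episodes. Under the noisy XOR (sparse LPN) hypothesis, no smaller exponent is possible, even with eleven states and two actions. In particular, polynomial time costs $O^{(m+1)/2}$ episodes. Without any hypothesis, we prove that at each of these budgets the optimal exponent equals that of a passive problem: estimating a mixture of product distributions on $m+1$ coordinates.

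## 1 Introduction

| Time, as a function of $O$ | Baseline upper bound | New upper bound | Lower bound |
|---|---|---|---|
| $\mathrm{poly}(O)$ | $O^H$ (histories as states) | $O^{(m+1)/2}$ | $O^{(m+1)/2}$ † |
| $\exp(\mathcal O(O^\delta\log O))$ | $O^H$ | $O^{1+(1-\delta)(m-1)/2}$ | $O^{1+(1-\delta)(m-1)/2}$ † |
| $\exp(\mathcal O(O\log O))$ | $O$ (Chen et al., 2022) | $O$ | $O$ (elementary) |

*Table 1. Episodes needed to learn $m$-step revealing POMDPs of horizon $H$, up to $O^{o(1)}$ factors, with all other parameters fixed. See Theorems 4 and 5. † Under Hypothesis 3.*

Reinforcement learning under partial observability takes exponentially many episodes in the worst case. The revealing condition (Jin et al., 2020; Liu et al., 2022) removes this obstacle by requiring that the next $m$ observations carry information about the latent state. Although there are $O^m$ possible sequences of $m$ observations, likelihood-based algorithms need only linearly many episodes in $O$ (Chen et al., 2022).

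Chen et al. (2023) studied the limits of this class by embedding uniformity testing into a POMDP, which gives a lower bound proportional to $\sqrt O$. They suggested embedding other testing problems. They also observed that for $m\ge2$, the actions that reveal the state can differ from those that earn reward.

These results leave running time unrestricted. The algorithms that are linear in $O$ optimize over all emission matrices, so a direct implementation takes time exponential in $O$, even when planning is easy. We ask which sample complexities can be achieved with less time, and which passive problem accounts for the difficulty. Our contributions are as follows.

- **An algorithm for each time budget** (Section 3.1). It uses no oracle and needs no reachability or mixing assumption. Its polynomial-in-$O$ version uses $\widetilde{\mathcal O}(O^{(m+1)/2})$ episodes times a polynomial in the other parameters.
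- **A matching lower bound** (Section 3.2). It is conditional on the hardness of noisy XOR. A gap between statistical and computational sample complexity appears exactly when $m\ge2$, and it grows without bound in $m$.
- **An unconditional equivalence** (Section 4). Learning $m$-step revealing POMDPs and estimating mixtures of product distributions on $m+1$ coordinates reduce to each other with no loss in the exponent.

The results are sharp in the exponent of $O$. We do not optimize the polynomial dependence on the other parameters.

### 1.1 Related work

**Algorithms for revealing POMDPs.** Jin et al. (2020), Liu et al. (2022) and Chen et al. (2022) rely on optimization or sampling over a model class. Golowich et al. (2022) give an oracle-free algorithm for $m=1$, with quasi-polynomial time and sample complexity.

Our algorithm uses the value link functions of Uehara et al. (2022), optimism under average Bellman constraints (Jiang et al., 2017), and backups in the style of Smallwood and Sondik (1973). Using functions of the history as instruments is also established (Hefny et al., 2015). The new step is to choose instruments at a sample cost independent of $O$.

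**Computational lower bounds.** Mossel and Roch (2005) embed noisy parity in hidden Markov models. The closest antecedent of our lower bound is Sharan et al. (2018), who use random constraint satisfaction to show that efficient sequence prediction can require a large power of the alphabet size. Our instance additionally satisfies the revealing condition with a prescribed window, and attains the exact exponent. Kane et al. (2022) prove a computational gap under linear function approximation.

**Tensors and random XOR.** Barak and Moitra (2016) connect tensor completion to XOR refutation through the Rademacher complexity of a sum-of-squares relaxation. We adapt this approach to density estimation. The time–sample curve for refutation is due to Raghavendra et al. (2017). We give a self-contained proof of the version we need, using Kikuchi matrices (Wein et al., 2019; Guruswami et al., 2022) and the reweighting idea of Hsieh et al. (2023). For two coordinates, estimators with near-linear sample size were known (Huang et al., 2018; Jain and Orlitsky, 2020).

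## 2 Preliminaries

**POMDPs.** There are $S$ states, $O\ge2$ observations, $A\ge2$ actions and $H$ steps. The initial state has law $\mathbb T_0$. At step $h$, the agent sees $o_h\sim\mathbb O_h(\cdot|s_h)$, chooses $a_h$ and receives $r_h(o_h,a_h)\ge0$. The state then moves to $s_{h+1}\sim\mathbb T_h(\cdot|s_h,a_h)$.

The rewards are known and sum to at most one along every sequence. We write $V(\pi)$ for the value of a policy and $V^\star$ for the optimum over history-dependent policies.

**Learning goal.** A *learner* interacts with the POMDP and, with probability at least $3/4$, outputs $\pi$ with $V(\pi)\ge V^\star-\varepsilon$. Its running time includes the time to execute $\pi$ for one episode. Numerical inputs are rational, and we suppress polynomial factors in their bit length.

An *estimator with accuracy $\zeta$* receives independent samples from $P$. With probability at least $3/4$, it outputs the table of a distribution $\widehat P$ with $\|\widehat P-P\|_1\le\zeta$.

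### 2.1 Revealing POMDPs

We use the definition of Chen et al. (2023). Let
$$[\mathbb M_h]_{(\mathbf o,\mathbf a),s}=\mathbb P(o_{h:h+m-1}=\mathbf o\mid s_h=s,\ a_{h:h+m-2}=\mathbf a),
\qquad \|x\|_*^2=\sum_{\mathbf a}\Big(\sum_{\mathbf o}|x(\mathbf o,\mathbf a)|\Big)^2 .$$

**Definition 1.** A POMDP is *$m$-step $\alpha$-revealing* if for each $h\le H-m+1$ there is a matrix $\mathbb M_h^+$ with $\mathbb M_h^+\mathbb M_h\mathbb T_{h-1}=\mathbb T_{h-1}$ and $\|\mathbb M_h^+\|_{*\to1}\le1/\alpha$.

We assume $\alpha,\varepsilon\le1$ and put
$$\kappa=SHA^m/(\alpha\varepsilon).$$

**Definition 2 (Sample exponents).** Let $\delta\in[0,1]$.

- $\mathsf e_{\rm RL}(m,\delta)$ is the infimum of all $e$ with the following property. For every $(S,A,H,\alpha,\varepsilon)$, there are a constant $C$ and a learner for $m$-step $\alpha$-revealing POMDPs that, for all $O$, uses at most $CO^e$ episodes and time $\exp(CO^\delta\log O)$.
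- $\mathsf e_{\rm mix}(k,\delta)$ is the analogous infimum for estimating mixtures of $R$ product distributions on $[n]^k$ with accuracy $\zeta$. Here $(R,\zeta)$ are fixed and $n$ replaces $O$.

Thus $\delta=0$ means polynomial time.

### 2.2 Known bounds and the hardness hypothesis

With unrestricted time, $\widetilde{\mathcal O}\big(S^2(O+SA)A^mH^3/(\alpha\varepsilon)^2\big)$ episodes suffice (Chen et al., 2022; 2023). The multi-step lower bound of Chen et al. (2023) has main term $(S^{3/2}+SA)\sqrt O A^{m-1}H/(m\alpha^2\varepsilon^2)$.

A *noisy $k$-XOR* sample consists of $k$ distinct uniform indices $i_1,\dots,i_k\in[n]$ and a label. Under the null, the label is a uniform sign. Under the planted law it is $\xi z_{i_1}\cdots z_{i_k}$. Here $z\in\{\pm1\}^n$ is a uniform secret, and $\xi$ is a fresh sign of mean $1/2$.

**Hypothesis 3 (Noisy XOR).** Fix $k\ge3$, $\delta\in[0,1)$ and $e<1+(1-\delta)(k/2-1)$. No algorithm running in time $\exp(\mathcal O(n^\delta\log n))$ distinguishes the two laws with advantage $1/2$ from $\mathcal O(n^e)$ samples.

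The case $\delta=0$ is the usual sparse LPN assumption, which goes back to Feige (2002) and Alekhnovich (2003). The full curve matches the sum-of-squares lower bounds of Kothari et al. (2017). See Schmidhuber et al. (2024) and Bresler and Harbuzova (2026) for recent accounts.

## 3 The time–sample tradeoff

### 3.1 Upper bound

**Theorem 4.** The following learners exist for $m$-step $\alpha$-revealing POMDPs.

(a) For an absolute constant $C$, a learner uses at most $\kappa^C\,O^{(m+1)/2}\log O$ episodes and time $(O^m\kappa^S)^C$.

(b) For a constant $C_m$ and every integer $1\le\ell\le O$, a learner uses at most
$$\kappa^{C_m}\;O\,(O/\ell)^{(m-1)/2}\log O$$
episodes and time $(O^\ell\kappa^{S+\ell})^{C_m}$.

The exponent of $O$ does not depend on $H$, $S$ or $\varepsilon$, in either resource. The factor exponential in $S$ affects only the running time, and some such factor is needed even for planning (Section 6.1).

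### 3.2 Lower bound

**Theorem 5.** Fix $m\ge2$ and $H\ge m+2$. Let $S=11$, $A=2$, $\alpha=1/2$, $\varepsilon=1/8$ and $O=6\lfloor n/(m+1)\rfloor+3$. Suppose a learner for these parameters uses $T$ episodes and time $\tau$. Then noisy $(m+1)$-XOR on $n$ variables can be distinguished with advantage $1/2$, using $\mathcal O_m(T+1)$ samples and time $\mathrm{poly}(n,T,\tau)$.

Moreover, for every $m\ge1$, any learner with these values of $S,A,H,\alpha,\varepsilon$ needs $\Omega(O)$ episodes, regardless of its running time.

Taking $\ell=\lceil O^\delta\rceil$ in Theorem 4(b) now gives the tradeoff.

**Corollary 6.** For all $m\ge1$ and $\delta\in[0,1]$,
$$1\le\mathsf e_{\rm RL}(m,\delta)\le1+\frac{(1-\delta)(m-1)}2 .$$
Under Hypothesis 3, the second inequality is an equality.

**Implications.** For $m=1$, polynomial time attains the statistical exponent. For $m\ge2$, under the hypothesis, no learner attains it in time $\exp(O^{1-c})$ for any $c>0$. The nearly exponential cost of the algorithms that are linear in $O$ is therefore necessary.

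## 4 Equivalence with density estimation

**Theorem 7.** For all $m\ge2$ and $\delta\in[0,1]$, with no hardness assumption,
$$\mathsf e_{\rm RL}(m,\delta)=\mathsf e_{\rm mix}(m+1,\delta).$$

One direction uses short windows of a trajectory. Extend each episode beyond step $H$ with a fixed dummy observation and zero reward. The *window* at step $h$ is
$$w=(o_h,a_h,\dots,a_{h+m-1},o_{h+m})\in\mathcal W=([O]\times[A])^m\times[O].$$
Let column $s$ of $\mathbb W_h$ be its law given $s_h=s$, when actions are uniformly random. Let $\mathcal B_h$ be the convex hull of the columns of $\mathbb T_{h-1}$. We call the members of $\mathcal P_h=\mathbb W_h\mathcal B_h$ *window laws*.

**Proposition 8 (Reduction).** There is $\zeta=\kappa^{-\mathcal O(1)}$ with the following property. Suppose window laws can be estimated with accuracy $\zeta/3$ from $N$ samples in time $\tau$. Then there is a learner using $\kappa^{\mathcal O(1)}N$ episodes and time $(\tau+N)(O^m\kappa^S)^{\mathcal O(1)}$.

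**Proposition 9 (Estimation).** Let $d\ge1$, $k=2d+1$, $n\ge2$ and $1\le n_0,\ell\le n$. Put $K=(kR/\zeta)^{Ck}$ for a large absolute constant $C$. Mixtures of $R$ product distributions on $[n]^d\times[n_0]\times[n]^d$ can be estimated with accuracy $\zeta$ from
$$K\sqrt{\ell\max\{n_0,\ell\}}\;(n/\ell)^d\log n$$
samples, in time $(Kn)^{\mathcal O(k\ell)}$.

*Proof of Theorem 4.* View a window as $m+1$ letters from an alphabet of size $OA$, appending a dummy action to the last observation. Its probability under $\mathbb W_hb$ is
$$\sum_{s_h,\dots,s_{h+m}}b(s_h)\,\mathbb O_{h+m}(o_{h+m}|s_{h+m})\prod_{j=h}^{h+m-1}\frac{\mathbb O_j(o_j|s_j)\,\mathbb T_j(s_{j+1}|s_j,a_j)}A. \tag{1}$$
This is a mixture of $S^{m+1}$ product distributions. Split the letters into two outer blocks of $\lfloor(m+1)/2\rfloor$ letters and a middle block of zero or one letters. Set $n_0=1$ or $n_0=OA$ accordingly.

For (b), apply Propositions 8 and 9 with $n=OA$ and $d=\lfloor(m+1)/2\rfloor$.

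For (a), treat each block as one coordinate. In (1), sum over all states except those at the two block boundaries. This leaves a mixture of at most $S^2$ products. Apply the propositions with $d=\ell=1$ and $n=(OA)^{\lfloor(m+1)/2\rfloor}$. ∎

## 5 Proof overview

**Exploration from window laws (Appendix B).** The value of any policy from step $h$ onward is the expectation of a bounded function of $m$ observations and the actions between them. Two consecutive such functions satisfy a Bellman equation on $m+1$ observations. We plan optimistically, imposing this equation only on a small pool of estimated window laws.

If the resulting controller is suboptimal, its Bellman errors are large on average. However, it has far too many memory states to test one at a time. We show that the average error is the trace of a matrix of rank at most $S$. This lets us expose an error by reweighting memory states according to a single random window.

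**Estimating a window law (Appendix C).** After splitting frequent symbols, most of a mixture has bounded density. That density lies in a scaled sum-of-squares relaxation of the product functions. We maximize likelihood over the relaxation, which is a convex program. Its generalization error is controlled by the same quantity that governs XOR refutation.

**Hard instances (Appendices D and E).** The agent sees $m+1$ symbols and bets on a label. Alternatively, it can *peek*: it then sees the label together with the last symbol, and forfeits the reward. This uses the separation of revealing and rewarding actions from Chen et al. (2023). Peeking shortens the revealing window from $m+1$ to $m$, while each episode still supplies only one labelled example.

A noisy parity label gives Theorem 5. A label that distinguishes a mixture from the uniform distribution gives the converse in Theorem 7. The latter also needs a well-conditioned latent representation of an arbitrary mixture, which we construct using random erasures.

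## 6 Discussions

### 6.1 The exponential dependence on $S$

A standard reduction in the style of Papadimitriou and Tsitsiklis (1987) shows that this dependence is needed. Given a 3-CNF formula with $c$ clauses, hide a uniformly random clause. The agent assigns one variable per step without feedback, and is paid at the end if the clause is satisfied. Add an action that displays the state and forfeits the reward.

This POMDP is 2-step 1-revealing and has $\mathcal O(c)$ states. If the formula is satisfiable, a $1/(2c)$-optimal policy produces a satisfying assignment with probability at least $1/2$. The randomized exponential time hypothesis therefore excludes time $2^{o(S)}\mathrm{poly}(O,\kappa)$, even for known models.

### 6.2 What remains open

Some hardness assumption is unavoidable in Corollary 6. If $\mathsf P=\mathsf{NP}$, maximum likelihood over a parameter grid estimates mixtures from $\widetilde{\mathcal O}(n)$ samples in polynomial time, and Theorem 7 gives exponent one.

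The polynomial in $\kappa$ in Theorem 4 is much larger than in the statistical bounds. We do not know whether efficient learners can attain $O^{(m+1)/2}$ together with the optimal factor $(\alpha\varepsilon)^{-2}$.

## 7 Conclusion

As a function of the number of observations, learning an $m$-step revealing POMDP has the same sample exponent as estimating a mixture of products on $m+1$ coordinates. Under the noisy XOR hypothesis, this exponent falls linearly from $(m+1)/2$ to $1$ as the time exponent $\delta$ rises from $0$ to $1$.

## Appendix A. Technical tools

Throughout, $\sigma_1,\sigma_2,\dots$ are independent uniform signs. We use three standard facts.

- **Matrix Khintchine** (Tropp, 2015, Theorem 4.6.1). For symmetric $D\times D$ matrices $X_c$,
$$\mathbb E\lambda_{\max}\Big(\sum_c\sigma_cX_c\Big)\le\Big(2\Big\|\sum_cX_c^2\Big\|\log D\Big)^{1/2}.$$
- **Symmetrization and contraction** (Ledoux and Talagrand, 1991, Theorem 4.12). If $\psi$ is $L$-Lipschitz with $\psi(0)=0$ and the $X_t$ are i.i.d., then
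$$\mathbb E\sup_F\Big|\frac1N\sum_t\psi(F(X_t))-\mathbb E\psi(F(X_1))\Big|\le4L\,\mathbb E\sup_F\Big|\frac1N\sum_t\sigma_tF(X_t)\Big|.$$
- **Amplification.** Suppose an estimate has error at most $\zeta$ with probability $0.6$. Repeat it $\mathcal O(\log(1/\beta))$ times, and return an output within $2\zeta$ of more than half of the outputs. The error is then at most $3\zeta$ with probability $1-\beta$.

**Lemma A.1.** Let $M_c$ be finitely many $D\times D$ matrices, with entrywise absolute values $|M_c|$. Put
$$\Upsilon=\frac1D\sum_c\big(\|\,|M_c|\mathbf 1\|_2^2+\|\,|M_c|^\top\mathbf 1\|_2^2\big).$$
Then, with the supremum over families of unit vectors $v_I$,
$$\mathbb E\sup_v\frac1D\sum_c\sigma_c\sum_{I,J}M_c(I,J)\langle v_I,v_J\rangle\le3\sqrt{\Upsilon\log(2D)}.$$

*Proof.* Assume $\Upsilon>0$. Let
$$\widetilde M_c=\begin{pmatrix}0&M_c\\M_c^\top&0\end{pmatrix},\qquad \Gamma=\Upsilon\,\mathrm{Id}+\sum_c\mathrm{diag}(|\widetilde M_c|^2\mathbf 1).$$
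Then $\mathrm{tr}\,\Gamma=3D\Upsilon$, and diagonal dominance gives $\sum_c\widetilde M_c^2\preceq\Gamma$. Put $X_c=\Gamma^{-1/2}\widetilde M_c\Gamma^{-1/2}$. Since $\Gamma^{-1}\preceq\mathrm{Id}/\Upsilon$, we have $\sum_cX_c^2\preceq\mathrm{Id}/\Upsilon$.

Let $G$ be the Gram matrix of two copies of $(v_I)$. It has unit diagonal, so
$$2\sum_c\sigma_c\sum_{I,J}M_c(I,J)\langle v_I,v_J\rangle=\Big\langle\sum_c\sigma_cX_c,\ \Gamma^{1/2}G\Gamma^{1/2}\Big\rangle\le3D\Upsilon\,\lambda_{\max}\Big(\sum_c\sigma_cX_c\Big).$$
Apply matrix Khintchine. ∎

**Lemma A.2.** Fix $h$ and one action sequence $\mathbf a$. Suppose there are functions $\chi_s(\mathbf o)$ with $\sum_s|\chi_s|\le1/\alpha$ and
$$\mathbb E[\chi_s\mid s_h=s',\mathbf a]=\mathbf 1\{s=s'\}$$
for all $s$ and all $s'$ in the support of some column of $\mathbb T_{h-1}$. Then Definition 1 holds at step $h$.

*Proof.* Take $[\mathbb M_h^+]_{s,(\mathbf o,\mathbf a')}=\chi_s(\mathbf o)\mathbf 1\{\mathbf a'=\mathbf a\}$. ∎

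## Appendix B. Proof of Proposition 8

Set
$$\Lambda=\frac{A^{m-1}}\alpha,\quad L=3A\Lambda,\quad\theta=\frac{\varepsilon}{2HLS}=\frac1{6\kappa},\quad\gamma=\frac{\theta^2}{20},\quad\zeta=\frac{\gamma^2}{300S}.$$
Write a window in the two forms $w=(o,a,w^+)=(w^-,a',o')$. Both $w^+$ and $w^-$ lie in $\mathcal Z=([O]\times[A])^{m-1}\times[O]$. For $\phi:\mathcal Z\to\mathbb R$ and a distribution $u$ on $\mathcal W$, put $\phi[u]=\mathbb E_{w\sim u}\phi(w^-)$.

### B.1 Link functions

A *continuation* at step $h$ is a deterministic policy for steps $h,\dots,H$ that ignores the earlier history. Its values from the $S$ states form a vector $v^\pi\in[0,1]^S$.

**Lemma B.1.** Every continuation $\pi$ at step $h$ has a link function $\phi^\pi:\mathcal Z\to[-\Lambda,\Lambda]$ with $\phi^\pi[\mathbb W_hb]=\langle v^\pi,b\rangle$ for all $b\in\mathcal B_h$.

*Proof.* If $h\le H-m+1$, the law of $w^-$ is $A^{1-m}\mathbb M_hb$. Take $\phi^\pi(z)=A^{m-1}\langle v^\pi,\mathbb M_h^+e_z\rangle$, and use $\mathbb M_h^+\mathbb M_hb=b$.

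Otherwise, $z$ contains all remaining observations and actions. Take its total reward, multiplied by $A^{H-h+1}\le\Lambda$ and by the indicator that $a_{h:H}$ agrees with $\pi$. ∎

### B.2 The algorithm

The algorithm keeps a pool $U_h$ of estimated window laws for each step. Initially $U_1=\{\widehat u_1\}$, where $\widehat u_1$ estimates $u_1=\mathbb W_1\mathbb T_0$, and the other pools are empty. Each round consists of planning followed by testing.

**Planning.** We construct finite sets of controller nodes $\mathcal N_{H+1},\dots,\mathcal N_1$. The set $\mathcal N_{H+1}$ has one node, with $\phi=0$.

A candidate node at step $h\le H$ is a pair $x=(\phi_x,\rho_x)$. Here $\phi_x:\mathcal Z\to[-\Lambda,\Lambda]$, and $\rho_x(a,y|o)$ is a distribution over an action and a next node $y\in\mathcal N_{h+1}$. Its Bellman residual is
$$g_x(w)=\frac1L\Big(\phi_x(w^-)-A\sum_{y\in\mathcal N_{h+1}}\rho_x(a,y|o)\big[r_h(o,a)+\phi_y(w^+)\big]\Big)\in[-1,1].$$
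Call $x$ *admissible* if $|\langle g_x,\widehat u\rangle|\le2\zeta$ for all $\widehat u\in U_h$. These constraints are linear in $(\phi_x,\rho_x)$.

For $h\ge2$, define the *signature* of $\phi$ at $(o,a)$ as
$$\big(\mathbb E_{w\sim\widehat u}[\phi(w^+)\mid w\text{ begins with }(o,a)]\big)_{\widehat u\in U_{h-1}}\in[-\Lambda,\Lambda]^{U_{h-1}}.$$
An entry is zero if the conditioning event is null. Cover this cube by a grid of closed boxes of side $\zeta\Lambda$. There is one box if $U_{h-1}$ is empty.

For each $(o,a)$ and each box, use linear programming to find an admissible node whose signature at $(o,a)$ lies in the box. If one exists, round its $\phi$ toward zero to multiples of $\zeta\Lambda$, and put the result in $\mathcal N_h$. Rounding prevents bit lengths from growing across steps.

Finally, $\mathcal N_1$ consists of one admissible node maximizing $\phi[\widehat u_1]$. Allowing for rounding, we have
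$$|\langle g_x,\widehat u\rangle|\le3\zeta\qquad(x\in\mathcal N_h,\ \widehat u\in U_h).\tag{2}$$
The controller $\widehat\pi$ starts at $x_1\in\mathcal N_1$ and draws $(a_h,x_{h+1})\sim\rho_{x_h}(\cdot,\cdot|o_h)$.

**Testing.** For each $h$, let $\bar q$ be the window law obtained by following $\widehat\pi$ before step $h$ and acting uniformly afterward.

1. Draw $J=\lceil2\theta^{-2}\log(16SH)\rceil$ windows from $\bar q$. Call them *anchors*.
2. For each anchor $w$, let $p_w$ be the window law obtained by accepting a fresh episode of this kind with probability $(2+g_{x_h}(w))/3$.
3. Estimate $\bar q$ and all the $p_w$ to error $\zeta$, using fresh samples and amplification.

If some estimate $\widehat p$ at some step $h$ has $\max_{x\in\mathcal N_h}|\langle g_x,\widehat p\rangle|\ge\gamma$, add one such estimate to its pool $U_h$ and start a new round. Otherwise, output $\widehat\pi$. Abort if a node set is empty or a pool receives $2S$ additions.

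For a node $x$ visited with positive probability, let $q_x$ be the window law given $x_h=x$. The law of $s_h$ given $x_h=x$ is an average of columns of $\mathbb T_{h-1}$, so $q_x\in\mathcal P_h$. Both $\bar q$ and $p_w$ are averages of the $q_x$, so the estimator applies to them.

### B.3 Analysis

Assume for now that every estimate has error at most $\zeta$.

**Lemma B.2 (Optimism).** The node sets are nonempty, and
$$L\sum_{h=1}^H\mathbb E\langle g_{x_h},q_{x_h}\rangle\ge V^\star-V(\widehat\pi)-2\Lambda\zeta.$$

*Proof.* We show by backward induction that every $\phi^\pi$ is the first component of an admissible node. Suppose $\pi$ answers $o$ with $a(o)$ and then follows $\pi_o$. Define
$$g^\pi(w)=\frac1L\Big(\phi^\pi(w^-)-A\,\mathbf 1\{a=a(o)\}\big[r_h(o,a)+\phi^{\pi_o}(w^+)\big]\Big),$$
with $\phi^{\pi_o}=0$ if $h=H$.

Given $(o,a)$, the law of $s_{h+1}$ lies in $\mathcal B_{h+1}$. Lemma B.1 and the Bellman equation therefore give $\langle g^\pi,u\rangle=0$ for every $u\in\mathcal P_h$. Hence $|\langle g^\pi,\widehat u\rangle|\le\zeta$ for $\widehat u\in U_h$.

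By induction and the construction of $\mathcal N_{h+1}$, some node $y(o)$ has its signature at $(o,a(o))$ within $2\zeta\Lambda$ of that of $\phi^{\pi_o}$, in every entry. For $h=H$, use the terminal node. Let $\rho$ choose $(a(o),y(o))$. Replacing $\phi^{\pi_o}$ by $\phi_{y(o)}$ changes each pairing with $\widehat u\in U_h$ by at most $2A\zeta\Lambda/L\le\zeta$. Thus $(\phi^\pi,\rho)$ is admissible, which completes the induction.

Applying this to an optimal policy gives $\phi_{x_1}[u_1]\ge V^\star-2\Lambda\zeta$. Now put $\Phi_h=\mathbb E\,\phi_{x_h}[\mathbb W_he_{s_h}]$, so that $\Phi_{H+1}=0$. The factor $A$ in $g_x$ cancels the uniform choice of the first action, giving
$$L\,\mathbb E\langle g_{x_h},q_{x_h}\rangle=\Phi_h-\mathbb Er_h-\Phi_{h+1}.$$
Sum over $h$. ∎

**Lemma B.3 (A random anchor exposes the error).** Fix $h$, and put $\|v\|_g=\max_{x\in\mathcal N_h}|\langle g_x,v\rangle|$. Suppose $\mathbb E\langle g_{x_h},q_{x_h}\rangle\ge S\theta$. Then, with probability at least $\theta^2/2$ over $w\sim\bar q$,
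$$\max\{\|p_w\|_g,\|\bar q\|_g\}\ge2\gamma.$$

*Proof.* The matrix $Q=\mathbb E[q_{x_h}g_{x_h}^\top]$ has rank at most $S$ and trace at least $S\theta$. It therefore has a possibly complex eigenpair $Q\nu=\lambda\nu$ with $|\lambda|\ge\theta$. Entrywise,
$$|\lambda|\,|\nu|=|Q\nu|\le\|\nu\|_g\,\bar q.$$
In particular, $\|\nu\|_g>0$. Since $\|\cdot\|_g$ is a seminorm,
$$|\lambda|\,\|\nu\|_g=\|Q\nu\|_g\le\sum_w|\nu(w)|\,\|Qe_w\|_g\le\frac{\|\nu\|_g}{|\lambda|}\,\mathbb E_{w\sim\bar q}\|Qe_w\|_g.$$
So $\mathbb E\|Qe_w\|_g\ge\theta^2$. As $\|Qe_w\|_g\le1$, it is at least $\theta^2/2$ with probability at least $\theta^2/2$.

Finally, $Qe_w=c_wp_w-2\bar q$, where $c_w=2+\mathbb Eg_{x_h}(w)\in[1,3]$. On the preceding event, one of $p_w$ and $\bar q$ has seminorm at least $\theta^2/10=2\gamma$. ∎

**Lemma B.4.** Each pool receives fewer than $2S$ additions.

*Proof.* Suppose estimates of $\mathbb W_hb_1,\dots,\mathbb W_hb_{2S}$ are added. Let $g_i$ be the residual that triggered addition $i$, and let $y_i=\mathbb W_h^\top g_i\in[-1,1]^S$. By the test and (2),
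$$|\langle y_i,b_i\rangle|\ge\gamma/2,\qquad|\langle y_i,b_j\rangle|\le4\zeta\quad(j<i).$$
Put $\Sigma_i=\zeta^2\mathrm{Id}+\sum_{j<i}b_jb_j^\top$. Then $y_i^\top\Sigma_iy_i\le33S\zeta^2$. Cauchy–Schwarz gives
$$b_i^\top\Sigma_i^{-1}b_i\ge\frac{\gamma^2}{132S\zeta^2}\ge\frac2\zeta.$$
Thus $\det\Sigma_{2S+1}/\det\Sigma_1\ge(4/\zeta^2)^S$. But $\mathrm{tr}\,\Sigma_{2S+1}\le S\zeta^2+2S$, so AM–GM bounds the same ratio by $(1+2/\zeta^2)^S$. This is a contradiction. ∎

*Proof of Proposition 8.* There are at most $2SH$ rounds and $1+2SH^2(J+1)=\kappa^{\mathcal O(1)}$ estimates. By amplification, all are accurate with probability at least $15/16$.

Suppose $V^\star-V(\widehat\pi)>\varepsilon$ in some round. Since $2\Lambda\zeta\le\varepsilon/2$, Lemma B.2 supplies a step satisfying the hypothesis of Lemma B.3. All its anchors fail with probability at most $1/(16SH)$. Otherwise some estimate has seminorm at least $2\gamma-\zeta\ge\gamma$, and the algorithm continues. Over all rounds, anchors therefore cause failure with probability at most $1/8$.

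An accepted sample costs at most three episodes in expectation. Stopping at sixteen times the resulting bound on the expected total adds failure probability at most $1/16$. The algorithm thus succeeds with probability $3/4$ within $\kappa^{\mathcal O(1)}N$ episodes.

Finally, $|\mathcal N_h|\le OA\lceil2/\zeta\rceil^{2S}$. The number and sizes of the linear programs are polynomial in this quantity, $\kappa$ and $|\mathcal W|$, which gives the time bound. ∎

## Appendix C. Proof of Proposition 9

All densities in this appendix are relative to the uniform distribution $U$.

### C.1 Splitting symbols

We use the splitting device of Diakonikolas and Kane (2016).

**Lemma C.1.** Let $P$ be a mixture of $R$ products on $\prod_{j\le k}[n_j]$, with $n_j\le n$. From $\lceil8n\log(8kn)\rceil$ samples, one can construct a randomized coordinatewise relabelling into $\prod_j[2n_j]$, which a deterministic map undoes.

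With probability at least $7/8$, the following holds for all $\eta\in(0,1)$. Apart from components of total weight at most $\eta$, every relabelled component has all marginal densities at most $4R/\eta$.

*Proof.* Let $\widehat p_j$ be the empirical marginals. By a Chernoff bound and a union bound, with probability $7/8$ we have $\widehat p_j(i)\ge P_j(i)/2$ whenever $P_j(i)\ge1/n_j$.

Replace symbol $i$ by a uniform one of $1+\lfloor n_j\widehat p_j(i)\rfloor$ copies, and pad the alphabet to size $2n_j$. Each new symbol has probability at most $2/n_j$, so the marginal densities are at most $4$. A component of weight at least $\eta/R$ then has marginal densities at most $4R/\eta$. ∎

Undoing the relabelling does not increase $\ell_1$ error. Splitting all symbols of a coordinate into equally many further copies preserves the conclusion.

### C.2 The relaxation

Introduce a variable $(j,i)$ for each coordinate $j$ and symbol $i$. For a point $x$, let $T(x)=\{(j,x_j)\}_j$. Consider arrays $(y_T)_{|T|\le4d\ell}$, indexed by sets of variables, with
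$$y_\emptyset=1,\qquad(y_{T\triangle T'})_{|T|,|T'|\le2d\ell}\succeq0.$$
Let $\mathcal K$ be the set of resulting functions $G(x)=y_{T(x)}$.

This set is convex, and its members are bounded by one. It contains every product $\prod_jf_j(x_j)$ with $|f_j|\le1$: take the moments of independent signs with means $f_j(i)$.

**Lemma C.2.** Let $X_1,\dots,X_N$ be i.i.d. on $[n]^d\times[n_0]\times[n]^d$ with density at most $B$. Here $\ell\le n$, $n\ge2$, and $n_0$ is arbitrary. Then $\mathfrak R=\mathbb E\sup_{G\in\mathcal K}|N^{-1}\sum_t\sigma_tG(X_t)|$ satisfies
$$\mathfrak R^2\le\frac{n_0}N+C\sqrt{d\ell\log n}\,\Big(\frac{B^2}{\sqrt{n_0}}+\frac{2^dB\sqrt{n_0}}N\Big(\frac n\ell\Big)^d\Big).$$

*Proof.* **Step 1: Cauchy–Schwarz and decoupling.** Write $X_t=(X_t^L,c_t,X_t^R)$, and let $T_t$ be its $2d$ outer variables. Choose unit vectors with $\langle v_T,v_{T'}\rangle=y_{T\triangle T'}$. Then $G(X_t)=\langle v_{\{c_t\}},v_{T_t}\rangle$, so
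$$\Big(\sum_t\sigma_tG(X_t)\Big)^2\le n_0\sum_c\Big\|\sum_{t:c_t=c}\sigma_tv_{T_t}\Big\|^2=n_0(N+Y),$$
where
$$Y=\sum_{t\ne t',\ c_t=c_{t'}}\sigma_t\sigma_{t'}\,y_{T_t\triangle T_{t'}}.$$
For $\Omega\subseteq[N]$, let $Y_\Omega$ be the part of this sum with $t\in\Omega$ and $t'\notin\Omega$. Its average over uniform $\Omega$ is $Y/4$. Hence
$$N^2\mathfrak R^2\le n_0\big(N+4\max_\Omega\mathbb E\sup_yY_\Omega\big).\tag{3}$$

**Step 2: Kikuchi matrices.** Fix $\Omega$. Index rows and columns by the $D=n^{2d\ell}$ arrays $I\in[n]^{2d\times\ell}$. Let $T(I)$ be the symmetric difference of the singletons $\{(j,I_{j,p})\}$, where $j$ ranges over outer coordinates. For $\mathbf p\in[\ell]^{2d}$, write $I[\mathbf p]=(I_{j,p_j})_j$.

Let $E_{t,t',\mathbf p}(I,J)$ be one if
$$I[\mathbf p]=(X_t^L,X_{t'}^R),\qquad J[\mathbf p]=(X_{t'}^L,X_t^R),$$
and $I,J$ agree elsewhere. Let it be zero otherwise. There are $D/n^{2d}$ nonzero entries, and each has $T(I)\triangle T(J)=T_t\triangle T_{t'}$. Define
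$$M_c=\sum_{\substack{t\in\Omega,\ t'\notin\Omega\\c_t=c_{t'}=c}}\sigma_t\sigma_{t'}\sum_{\mathbf p}E_{t,t',\mathbf p}.$$
Then
$$Y_\Omega=\Big(\frac n\ell\Big)^{2d}\frac1D\sum_c\sum_{I,J}M_c(I,J)\langle v_{T(I)},v_{T(J)}\rangle.$$
Flipping all $\sigma_t$ with $t\in\Omega$ and $c_t=c$ negates $M_c$ alone. We may therefore multiply the $M_c$ by fresh independent signs without changing their joint law. Lemma A.1 and Jensen's inequality give
$$\mathbb E\sup_yY_\Omega\le3(n/\ell)^{2d}\sqrt{\log(2D)\,\mathbb E\Upsilon}.\tag{4}$$

**Step 3: Row sums.** Let $I$ be a uniformly random array. Put
$$Z_t=\mathbf 1\{c_t=c\}\prod_{j\le d}\#\{p:I_{j,p}=X^L_{t,j}\},\qquad Z=\sum_{t\in\Omega}Z_t.$$
Define $Z'$ in the same way from the right coordinates and the samples outside $\Omega$. Row $I$ of $|M_c|$ sums to at most $ZZ'$. The factors are independent, since they use disjoint samples and disjoint parts of $I$.

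Given $I$, the $Z_t$ are independent with means at most $B(\ell/n)^d/n_0$. A $\mathrm{Bin}(\ell,1/n)$ variable has second moment at most $2\ell/n$, so $\mathbb EZ_t^2\le B(2\ell/n)^d/n_0$. With $\mu=BN(\ell/n)^d/n_0$, we obtain $\mathbb EZ^2\le2^d\mu+\mu^2$.

The same bound holds for $Z'$, and columns are handled symmetrically. Thus
$$\mathbb E\Upsilon\le2n_0(2^d\mu+\mu^2)^2.$$
Substitute this into (4) and then (3). ∎

### C.3 The estimator

Let $\eta=c\zeta^4/(k^2R)$ for a small absolute constant $c$, and let $B=(4R/\eta)^k$. Apply Lemma C.1, and condition on its success. Split the middle coordinate further until its size $n_0'$ is within a constant factor of $\max\{n_0,K_1\ell\log n\}$. Then draw
$$N=\big\lceil K_2\sqrt{n_0'\ell\log n}\,(n/\ell)^d\big\rceil$$
fresh samples. Choosing first $K_1$ and then $K_2$, both of size $(kR/\zeta)^{\mathcal O(k)}$, Lemma C.2 gives $\mathfrak R\le\eta^2/B$. For its first term we use $n_0'=\mathcal O(K_1n\log n)$. The total sample size is as claimed.

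Let
$$\mathcal F=\{F\in B\mathcal K:\ F\ge0,\ \mathbb E_UF=1\}.$$
Find $\widehat F\in\mathcal F$ maximizing $N^{-1}\sum_t\log(\eta+F(X_t))$ up to additive error $\eta$. Output $\widehat P=(\eta+\widehat F)U/(1+\eta)$.

**Accuracy.** Let $P'$ be the mixture obtained by removing the exceptional components in Lemma C.1 and renormalizing. Then $\|P-P'\|_1\le2\eta$, and the density $F'$ of $P'$ lies in $\mathcal F$.

The function $\psi(u)=\log(1+u/\eta)$ is $1/\eta$-Lipschitz on $[0,B]$. Its values lie in $[0,b]$, where $b=(k+1)\log(4R/\eta)$. Put
$$\Delta=\sup_{F\in\mathcal F}\Big|\frac1N\sum_t\psi(F(X_t))-\mathbb E_{P'}\psi(F)\Big|.$$
Couple each $X_t$ to a sample from $P'$, with disagreement probability at most $\eta$. Symmetrization and contraction for the coupled samples give
$$\mathbb E\Delta\le\eta b+4(B/\eta)\mathfrak R\le\eta b+4\eta.$$
Comparing $\widehat F$ with $F'$ yields
$$\mathrm{KL}(P'\|\widehat P)\le\mathbb E_{P'}\log\frac{\eta+F'}{\eta+\widehat F}+\eta\le2\Delta+2\eta.$$
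Since $\log x\le\sqrt x$, we have $\eta b\le4\sqrt c\,\zeta^2$. For small $c$, Pinsker's inequality gives $\mathbb E\|\widehat P-P\|_1\le\zeta/8$. By Markov's inequality, the total failure probability, including splitting, is at most $1/4$.

**Running time.** The objective is concave and Lipschitz. The feasible arrays $y$ lie in a unit cube and are described by linear and semidefinite constraints of size $(Kn)^{\mathcal O(k\ell)}$.

The moments of independent signs with mean $\eta/(4R)$ give $F\equiv1$. Their moment matrix has least eigenvalue at least $2^{-v}$, where $v$ is the number of variables $(j,i)$. This is an explicit relative interior point, so the ellipsoid method runs in time $(Kn)^{\mathcal O(k\ell)}$. ∎

## Appendix D. Proof of Theorem 5

### D.1 Construction of hard instances

Let $k=m+1$ and $n'=\lfloor n/k\rfloor$. Choose $k$ disjoint blocks of $n'$ variables, and write $z_{j,i}$ for variable $i$ of block $j$.

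The actions are $\pm1$. There are four *running* states $(t,p)$, four *peek* states $(t,y)$, and the states win, lose and end. The entries $t,p,y$ are signs.

**Emissions.** At step $j\le k$, a running state emits $(i,tz_{j,i})$, with $i$ uniform in $[n']$. A peek state emits such a pair together with $y$. The other three states emit their names. Thus $O=6n'+3$.

**Transitions.** The initial state is the running state $(t,t)$, with $t$ uniform. Let $\xi$ be a fresh sign of mean $1/2$.

- At step $j<k$, the running state $(t,p)$ moves to the running state $(t',pt')$, with $t'$ uniform.
- As an exception, action $+1$ at step $k-1$ moves it to the peek state $(t',\xi pt')$.
- At step $k$, the running state $(t,p)$ moves to win if the action equals $\xi p$, and to lose otherwise.
- All other transitions lead to end.

**Reward.** Observing win at step $k+1$ earns one. A policy that knows $z$ can compute $p$, so $V^\star=3/4$.

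### D.2 The revealing condition

Apply Lemma A.2 with all actions equal to $+1$. Given $z$, the observation $o_h$ determines the state, except for the bit $p$ of a running state at steps $2\le h\le k$.

At those steps, the next $m$ observations determine $\widehat p=\xi p$. For $h<k$, they extend to step $h+m-1\ge k$, and $\widehat p=y\,t_{h+1}\cdots t_k$. For $h=k$, they include win or lose, since $m\ge2$.

For running states at these steps, use
$$\chi_{(t,p')}=\mathbf 1\{\text{running},\ t_h=t\}\,\frac{1+2p'\widehat p}2.$$
In all other cases, use indicators. These functions have the required expectations, and their absolute values sum to at most $2$. Hence the instance is $m$-step $\frac12$-revealing.

### D.3 The reduction

Keep only XOR samples whose $j$th index lies in block $j$ for every $j$. This retains an $\Omega_k(1)$ fraction, and the retained indices are independent and uniform in their blocks.

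Given a retained sample with label $y^0$, draw uniform signs $b_1,\dots,b_k$. Show $(i_j,b_j)$ at step $j$, and use $y=y^0b_1\cdots b_k$ to answer the peek or settle the bet.

Under the planted law, this simulates the POMDP exactly, with $t_j=b_jz_{j,i_j}$. Under the null, $y$ is independent of everything seen before a bet, so every policy wins a fresh episode with probability at most $1/2$.

Run the learner within its stated budgets, and test its policy on a large constant number of fresh episodes. Accept if the win rate exceeds $9/16$. Under the planted law, the policy has value at least $5/8$ with probability $3/4$. With $\mathcal O_k(T+1)$ samples, the test therefore accepts with probability at least $0.7$ in the planted case and at most $0.1$ under the null.

For the unconditional claim, let a uniform sign $t$ emit $(i,tz_i)$, with $i$ uniform on $n'=\Theta(O)$ indices. The first action wins if it equals $t$. Every state is determined by its observation, so Lemma A.2 applies for every $m$.

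Take $z$ uniform. After $n'/10$ episodes, at least nine tenths of its bits are independent of the data. The output policy has expected value at most $0.55$, whereas a successful learner achieves at least $\frac34\cdot\frac78>0.55$. ∎

## Appendix E. Proof of Theorem 7

Proposition 8 and (1) give $\mathsf e_{\rm RL}(m,\delta)\le\mathsf e_{\rm mix}(m+1,\delta)$. For the converse, the components of a mixture may be almost linearly dependent, so they cannot serve as the states of a revealing POMDP. We first change the representation.

### E.1 A well-conditioned representation

**Lemma E.1.** Let $p_1,\dots,p_R$ be distributions on $[n]$, and put $R'=4^R$. Consider the channel that, with probability $1/2$, erases its input and outputs a uniform element of $[R']\times\{\pm1\}$.

There are a stochastic matrix $\widetilde E$ with $R'$ columns and probability vectors $\lambda_r$ such that $\widetilde E\lambda_r$ is the output law on input $p_r$. Moreover, $\widetilde E$ has a left inverse of $1\to1$ norm at most $2(R+1)R'^2$.

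*Proof.* Equip $\mathbb R^R$ with the seminorm $\|c\|=\|\sum_rc(r)p_r\|_1$. Take a basis of its kernel together with an Auerbach basis of a complement. The resulting basis $c_1,\dots,c_R$ satisfies
$$\sum_j|\beta_j|\,\|c_j\|\le R\,\Big\|\sum_j\beta_jc_j\Big\|\qquad\text{for all }\beta\in\mathbb R^R.\tag{5}$$

The hyperplanes $c_j^\perp$ cut the probability simplex of $\mathbb R^R$ into polytopes. Each vertex is determined by $R-1$ of these hyperplanes and the coordinate hyperplanes. There are therefore at most $\binom{2R}{R-1}\le R'$ vertices $v_i$ in total.

For each $x\in[n]$, write $(p_r(x))_r=\sum_i\omega_i(x)v_i$, with nonnegative weights supported on the vertices of a single polytope. Set
$$\bar\omega_i=\sum_x\omega_i(x),\qquad E(x|i)=\omega_i(x)/\bar\omega_i,\qquad\lambda_r(i)=\bar\omega_iv_i(r).$$
Pad to $R'$ indices with zero weights, and choose $E(\cdot|i)$ arbitrarily when $\bar\omega_i=0$. Then $E\lambda_r=p_r$, and each $\lambda_r$ is a probability vector.

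The functional $c_j$ does not change sign on any polytope. Hence
$$\Big\|\sum_rc_j(r)\lambda_r\Big\|_1=\sum_{x,i}\omega_i(x)|\langle c_j,v_i\rangle|=\|c_j\|.$$
By (5), $\|u\|_1\le R\|Eu\|_1$ for all $u$ in $\mathcal L=\mathrm{span}\{\lambda_r\}$.

Let $\Pi$ be the orthogonal projection onto $\mathcal L^\perp$. Define
$$\widetilde E(x|i)=\tfrac12E(x|i),\qquad\widetilde E((t,\pm1)|i)=\frac{1\pm\Pi_{ti}}{4R'}.$$
This matrix is stochastic. Since $\Pi\lambda_r=0$, the law $\widetilde E\lambda_r$ is the required channel output. For every $u\in\mathbb R^{R'}$,
$$\|\widetilde Eu\|_1\ge\tfrac12\|Eu\|_1+\tfrac1{2R'}\|\Pi u\|_1,\qquad\|u\|_1\le R\|Eu\|_1+(R+1)\|\Pi u\|_1.$$
The second inequality applies the bound on $\mathcal L$ to $u-\Pi u$. Together they give $\|u\|_1\le2(R+1)R'\|\widetilde Eu\|_1$. Extending each of the $R'$ coordinates of the inverse by Hahn–Banach gives the left inverse. ∎

### E.2 From a learner to an estimator

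Let $P$ be a mixture of $R$ products on $[n]^k$, where $k=m+1$. We follow the principle of noise-contrastive estimation (Gutmann and Hyvärinen, 2010). All constants below depend only on $(R,k,\zeta)$.

Apply Lemma C.1, and condition on its success. With $B=(4R/\eta)^k$, the density $F=dP/dU$ satisfies $\mathbb E_U(F-B)_+\le\eta$.

Draw a uniform label $y\in\{0,1\}$. Draw $X\sim P$ if $y=1$, and $X\sim U$ otherwise. This is a mixture of $R+1$ products in which the component determines $y$. Pass the coordinates independently through the channel of Lemma E.1 for $R+1$ distributions, obtaining $\widetilde X$.

By that lemma, $(\widetilde X,y)$ has the following representation. Draw a component $r$, then independent indices $i_j\sim\lambda_{r,j}$, and then $\widetilde X_j\sim\widetilde E_j(\cdot|i_j)$.

**The POMDP.** The state at step $h\le k$ is $(i_h,\dots,i_k,y)$, and it emits $\widetilde X_h$. The actions are $\{0,1/A',\dots,1\}$. Action $1$ at step $k-1$ peeks, as in Appendix D. Otherwise, action $a$ at step $k$ wins with probability $1-(a-y)^2$. All remaining transitions lead to end.

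This POMDP has constantly many states and $\mathcal O(n)$ observations. An episode can be simulated from at most one sample of $P$, without knowing the representation.

At steps $2\le h\le k$, the all-ones action sequence reveals $(\widetilde X_h,\dots,\widetilde X_k,y)$ within $m$ observations. The observation $o_h$ also shows whether the state is a peek state or end. The tensor product of the left inverses from Lemma E.1 therefore satisfies Lemma A.2 with a constant $\alpha>0$.

At step $1$, take $\mathbb M_1^+$ to be $\mathbb T_0\mathbf 1^\top$ on the block of that action sequence and zero elsewhere. After step $k$, states are visible. The POMDP is thus $m$-step $\alpha$-revealing, with $\alpha$ independent of $n$ and $P$.

**Recovering the density.** Suppose the learner returns an $\varepsilon$-optimal policy. Replace any peek by a bet of $0$, which cannot lower its value. Comparing with the policy that rounds $\mathbb E[y|\widetilde X]$ to the action grid, its bet $a$ satisfies
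$$\mathbb E\big(a-\mathbb E[y|\widetilde X]\big)^2\le\varepsilon+A'^{-2}.$$
With probability $2^{-k-1}$, we have $y=0$ and no coordinate is erased. On this event, $X$ is uniform and $\mathbb E[y|\widetilde X]=F(X)/(1+F(X))$.

Run the policy once on each unerased input $x$, obtaining a bet $a(x)$. Set
$$\widehat F(x)=\min\{B,\ a(x)/(1-a(x))\}.$$
This function of $a$ is $(1+B)^2$-Lipschitz on $[0,1]$. Therefore
$$\mathbb E\|\widehat FU-P\|_1\le\eta+(1+B)^2\sqrt{2^{k+1}(\varepsilon+A'^{-2})}.$$
Choose $\eta$, and then $\varepsilon$ and $A'$, to make this at most $\zeta/600$. Normalizing $\widehat FU$ at most doubles its error. The resulting estimate has error at most $\zeta/3$ with probability at least $\frac78\cdot\frac34\cdot0.99>0.6$. Amplification gives accuracy $\zeta$.

The estimator makes constantly many calls to the learner. It also uses $\mathcal O(n\log n)$ further samples and $\mathcal O(n^k)$ policy executions. Since $\mathsf e_{\rm RL}\ge1$ by Theorem 5, we conclude that $\mathsf e_{\rm mix}(m+1,\delta)\le\mathsf e_{\rm RL}(m,\delta)$. ∎
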